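\documentclass[notitlepage,11pt]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{sub}{Subroutine}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ot}{\tilde O}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Quantum training of feedforward neural networks in time linear in the number of samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Allcock, Hsieh, Kerenidis and Zhang showed that a quantum computer can train a robust feedforward network of $N$ neurons, on $T$ mini-batches of size $M$, in time $\Ot((TM)^{3/2}NR/\epsilon)$. Here $\epsilon$ is the accuracy of the inner products and $R$ is an average of norm ratios. They asked whether the overhead $\sqrt{TM}$ can be removed. We give an algorithm with running time $\Ot(TMN(1+\hat R/\epsilon)^{1+\kappa})$ for any fixed $\kappa>0$, where $\hat R$ is a uniform bound on similar ratios that also include the norms of the weights. The algorithm need not know $\hat R$, tolerates exceptional large ratios, and always meets the earlier bound as well, up to logarithmic factors. The exponent $1+\kappa$ uses the recent bound of $9/4$ on the matrix multiplication exponent. Earlier bounds give $1.28$, and schoolbook multiplication gives $2$, with the same linear dependence on $TMN$. Without reference to the weight norms we lower the exponent of $TM$ from $3/2$ to $4/3+\kappa$. Our method also gives a classical algorithm with running time $\Ot(TMN(1+\hat R/\epsilon)^4)$, where the earlier quantum-inspired algorithm was quadratic in $TM$.
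\end{abstract}

\maketitle

\section{Introduction}

Most of the work in training a neural network goes into multiplying weight matrices by vectors. Backpropagation visits every connection for every sample, so $T$ mini-batches of size $M$ cost $O(TME)$ in a network with $E$ edges. In a fully connected network $E$ can be quadratic in the number $N$ of neurons. Yet the activations and errors produced by one sample amount to only $O(N)$ numbers, and it is natural to ask whether they can be approximated in about the time it takes to write them down.

Allcock, Hsieh, Kerenidis and Zhang \cite{AHKZ} took a large step in this direction. They introduced $(\epsilon,\gamma)$-feedforward networks, in which inner products need only be approximate, and gave a quantum training algorithm whose running time is linear in $N$. Their algorithm never writes down a weight matrix. It keeps the history of rank-one updates in quantum random access memory (qRAM) and rebuilds a row of weights in superposition whenever one is needed. This multiplies the cost of each inner product by $\sqrt{TM}$, so training slows down as it proceeds. They left the removal of this factor as an open question.

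There are two obstacles. The first is that adding the history to an explicit matrix is too expensive. A random sketch of the matrix would be cheap to maintain, but this leads to the second obstacle: later activations depend on earlier estimates, and hence on the sketch. Linear sketches can fail on such adaptive inputs \cite{HW}. The general remedy, based on differential privacy, keeps a number of copies proportional to the square root of the number of queries \cite{HKMMS,CSWZZZ}, which brings back the factor we want to remove.

In this work we let each neuron learn a short surrogate for its own row of weights. The surrogate supplies the answers, and the history is consulted only when a sketch suggests that the surrogate is wrong. The surrogate is then corrected by a perceptron step, so the number of corrections depends on the accuracy and not on the number of queries. A random threshold keeps false alarms about as rare as corrections. Since the sketch only decides which computations to skip, the answers do not depend on it. A spectral decomposition then makes the cost nearly linear in the inverse accuracy.

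Several of these ideas come from other fields. Answering queries from a hypothesis that is updated only on mistakes is the principle of private multiplicative weights and iterative database constructions \cite{HR,GRU}. Letting a sketch propose candidates while an independent estimator decides the output is due to Fahrbach et al.\ \cite{FMPSWX}, who also use exponentially distributed perturbations. It reappears in the locator and checker of Gao, Liu and Peng \cite{GLP}, and in \cite{BGJLLPS}. We divide the history by the logarithmic method of Bentley and Saxe \cite{BS}. Our contribution is a data structure that combines these ideas to multiply an implicitly stored matrix by adaptive vectors, at an amortized cost that depends only polylogarithmically on the length of the history.

Since \cite{AHKZ}, quantum inner product estimation has been applied to convolutional networks \cite{KLP} and to neural solvers for differential equations \cite{MRCR}. Other quantum algorithms replace training by neural tangent kernel regression \cite{ZNL}, or treat inference alone \cite{RHGPR}. Classical algorithms with a reduced cost per iteration are known for over-parametrized networks with sparse activations \cite{SZZ,ALSZZ}. To our knowledge, the bound of \cite{AHKZ} has remained the best one that is linear in $N$ for training general $(\epsilon,\gamma)$-feedforward networks.

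\section{Results}

Our main results are as follows. The norm ratios they refer to are defined in Section~\ref{s:model}.

\medskip\noindent
\textbf{Quantum Training:} [See Theorem~\ref{t:main} and Corollary~\ref{c:main}]
\emph{For every fixed $\kappa>0$, an $(\epsilon,\gamma)$-feedforward network can be trained by a quantum algorithm in time $\Ot(TMN(1+\hat R_\infty/\epsilon)^{1+\kappa})$, where $\hat R_\infty$ is the largest norm ratio met during training. The same algorithm also runs in time $\Ot(TMN+(TM)^{3/2}NR/\epsilon)$, with $R$ as in \cite{AHKZ}.}

\medskip\noindent
\textbf{Classical Training:} [See Theorem~\ref{t:classical}]
\emph{A classical randomized algorithm performs the same task in time $\Ot(TMN(1+\hat R_\infty/\epsilon)^4)$.}

\medskip
In bounds on training time, $\Ot(F)$ means $F\cdot\mathrm{polylog}(F/\gamma)$. We work in the model of \cite{AHKZ}. Writing to qRAM and reading from it in superposition take polylogarithmic time, and rounding errors are not modelled. Thus real arithmetic, comparisons, square roots, controlled rotations, and evaluations of the activation function and of the required derivatives are exact and have unit cost.

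Fix a number $\omega\in[9/4,3]$ such that two real $k\times k$ matrices can be multiplied with $O(k^\omega)$ operations, and put
\begin{equation}\label{e:c}
c=\frac{6(\omega-2)}{2\omega-3}\in[1,2].
\end{equation}
Schoolbook multiplication gives $c=2$. The value $\omega=2.372$ is admissible by \cite{ADVXXZ} and gives $c<1.28$. By Theorem 1.1 of the recent preprint \cite{OAI}, complex matrices, and therefore real ones, can be multiplied with $O(k^\omega)$ operations for every fixed $\omega>9/4$. This makes $c$ arbitrarily close to $1$, and is our only use of \cite{OAI}.

\subsection{Robust feedforward neural networks}\label{s:model}

The network has $L$ layers of sizes $n_1,\dots,n_L$, with $N=\sum_l n_l$, an activation function $f$ and a cost function $\mathcal C$. For sample $m\in[M]$ of iteration $t\in[T]$, the vector $a^{t,m,1}$ is the input. Omitting the indices $t,m$, the forward and backward passes are
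\[
z^l=W^la^{l-1}+b^l,\qquad a^l_j=f(z^l_j),\qquad
\delta^L_j=f'(z^L_j)\frac{\partial\mathcal C}{\partial a^L_j},\qquad
\delta^l_j=f'(z^l_j)\big((W^{l+1})^\top\delta^{l+1}\big)_j .
\]
After each mini-batch, $b^l$ is decreased by $\frac{\eta^{t,l}}{M}\sum_m\delta^{t,m,l}$, where $\eta^{t,l}$ is the step size. The weights are
\begin{equation}\label{e:W}
W^{t,l}=-\sum_{\tau=0}^{t-1}\sum_{m=1}^M\frac{\eta^{\tau,l}}{M}\,\delta^{\tau,m,l}(a^{\tau,m,l-1})^\top .
\end{equation}
As in \cite{AHKZ}, the terms with $\tau=0$ encode an initialization of rank at most $M$, and the trained weights are returned in the form \eqref{e:W}. We set $W^{0,l}=0$.

Let $\mathcal I$ index the inner products in all the forward and backward passes, so $|\mathcal I|\le 2TMN$. An element $i\in\mathcal I$ belonging to iteration $t$ has the form $\ip{w^t}{x}$. Here $x$ is an activation or error vector, and $w^\tau$ denotes the relevant row or column of weights at iteration $\tau$. Put $Z_i=\max\{1,|\ip{w^t}{x}|\}$. For $0<\epsilon\le1$ and $0<\gamma<1/2$, training an $(\epsilon,\gamma)$-feedforward network means carrying out the procedure above with each inner product replaced by an estimate $s$ that satisfies
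\begin{equation}\label{e:goal}
|s-\ip{w^t}{x}|\le\epsilon Z_i
\end{equation}
with probability at least $1-\gamma$. Our algorithms achieve \eqref{e:goal} for all $i$ simultaneously with this probability.

By \eqref{e:W}, $w^t$ is a linear combination of $tM$ unit vectors: the normalized past activations for a row, and the normalized past errors for a column. (Zero vectors are left as they are and get coefficient zero.) Let $X$ be the array of coefficients, called $X^{[t,l,j]}$ or $\tilde X^{[t,l,j]}$ in \cite{AHKZ}. Define
\[
r_i=\frac{\norm X_F\,\norm x}{Z_i},\qquad
\hat r_i=\frac{\max\{\norm X_F,\norm{w^1},\dots,\norm{w^t}\}\,\norm x}{Z_i}.
\]
The parameter of \cite{AHKZ} is $R=R_a+R_\delta+R_W$, where $R_a$ and $R_\delta$ are the averages of $r_i$ over the forward and backward passes and $R_W\ge0$ pays for norm estimation. In particular, $\sum_i r_i\le TMNR$. The ratio $\hat r_i$ also takes account of the weight norms, which in \cite{AHKZ} govern the cost of evaluating an explicitly stored network. We write
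\[
\hat R_q=\Big(\frac1{|\mathcal I|}\sum_i\hat r_i^{\,q}\Big)^{1/q},\qquad
\hat R_\infty=\max_i\hat r_i,\qquad R_\infty=\max_i r_i .
\]
Like $R$, these quantities refer to the run that actually takes place. None of them is given to the algorithm.

\subsection{Quantum Training}

Our algorithm performs the classical passes and changes only the way in which matrix--vector products are computed. It has three ingredients. From here on, \emph{with high probability} means with probability at least $1-\zeta$ for any prescribed $\zeta$, at the price of a factor $\mathrm{polylog}(1/\zeta)$ in the running time.

\medskip\textbf{Serving a block.}
A \emph{block} is a matrix $A=UV$ given by factors $U\in\R^{n\times B}$ and $V\in\R^{B\times n}$, all of whose rows have norm at most $1$. It is \emph{bounded} if the rows $A_j$ of $A$ also have norm at most $1$. To \emph{serve} a block at precision $\rho\ge1$ is to answer up to $B$ queries. Each query is a unit vector $x$, and its answer must be within $1/\rho$ of $Ax$ in every coordinate. A query may depend on the block and on all earlier answers. The caller does not see the server's internal randomness or running time.

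\begin{prop}\label{p:block}
With high probability, the following can be served at precision $\rho$ in the stated total time, including preprocessing:
\begin{enumerate}
\item[(a)] a bounded block, in quantum time $\Ot(nB\rho^c)$;
\item[(b)] any block, in quantum time $\Ot\big(nB(B\rho^2)^{c/(c+2)}\big)$;
\item[(c)] a bounded block, in classical time $\Ot(nB\rho^4)$.
\end{enumerate}
\end{prop}

This is our main technical result, and it is proved in the Methods section.

\medskip\textbf{Dividing the history into blocks.}
We treat each weight matrix and its transpose separately, padding them with zeros to size $n\times n$, where $n=n_l+n_{l-1}$. At iteration $t$, the binary expansion of $t$ partitions $\{0,\dots,t-1\}$ into at most $\ell_T=1+\lfloor\log_2T\rfloor$ dyadic intervals, which we call \emph{active}. An interval of length $2^p$ is active for at most $2^p$ consecutive iterations. It thus contributes $B=2^pM$ terms to \eqref{e:W} and receives at most $B$ queries. For each matrix, the sum of $B$ over all intervals that are ever active is at most $TM\ell_T$.

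The contribution of an interval is $A=UV$, where $V$ holds the normalized past vectors and $U_j$ is part of the array $X$ of row $j$. When the interval becomes active we compute scales $\nu_j$ with
\begin{equation}\label{e:scale}
\max\{\norm{U_j},\norm{A_j}\}\le\nu_j\le2\max\{\norm{U_j},\norm{A_j}\}.
\end{equation}
This takes time $\Ot(nB)$ and succeeds with high probability (Section~\ref{s:sketch}). Dividing each nonzero row $U_j$ by $\nu_j$ gives a bounded block. Since $A$ is the difference of two weight matrices from iterations at most $t$,
\begin{equation}\label{e:scale2}
\nu_j\le4\max\{\norm X_F,\norm{w^1},\dots,\norm{w^t}\}.
\end{equation}

\medskip\textbf{Accepting an estimate.}
Suppose $s$ is known to be within $\beta$ of $\ip{w^t}{x}$. We \emph{accept} it if $\beta\le\frac\epsilon2\max\{1,|s|\}$. The number $\max\{1,|s|\}$ is within $\beta$ of $Z_i$. Hence acceptance implies $\beta\le\epsilon Z_i$, which gives \eqref{e:goal}. Conversely, $\beta\le\epsilon Z_i/3$ implies acceptance.

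\medskip
The algorithm keeps a global precision $\rho$, initially $1$, and a global counter, initially $0$. Its budget at precision $\rho$ is $\Gamma(\rho)=TMN\rho^c$. Every active block is served at precision $12\ell_T\rho$ with independent randomness. Below, $\norm X_1$ is the sum of the absolute values of the entries of $X$.

\begin{sub}[\textbf{Matrix--vector product during training}]\label{s:product}
\textbf{Input}: a vector $x\ne0$, to be multiplied by a weight matrix or its transpose.
\begin{enumerate}
\item Query the active blocks of this matrix with $x/\norm x$, undo the scalings and add the answers. Coordinate $j$ has error at most $\beta=\norm x\sum\nu_j/(12\ell_T\rho)$, where the sum is over these blocks. Test each coordinate for acceptance.
\item For each coordinate not accepted, do the following for $p=0,1,2,\dots$ until it is accepted:
\begin{enumerate}
\item Add $2^p$ to the counter. If the counter exceeds $\Gamma(\rho)$, then double $\rho$, reset the counter, rebuild the servers of all active blocks in the network, and restart from step 1.
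\item Estimate the coordinate from the whole history to error $\beta=2^{-p}\norm X_1\norm x$, and test it for acceptance. By Lemma~\ref{l:ip}(a) this takes time $\Ot(2^p)$.
\end{enumerate}
\item Return the accepted estimates.
\end{enumerate}
\end{sub}

The training algorithm uses Subroutine~\ref{s:product} in the forward and backward passes. It updates the biases explicitly and appends the new vectors and coefficients to the history in qRAM.

\begin{thm}\label{t:main}
With probability at least $1-\gamma$, all estimates used by the quantum training algorithm satisfy \eqref{e:goal}, and for every $\rho_0\ge1$ its running time is
\begin{equation}\label{e:main}
\Ot\Big(TMN\rho_0^{\,c}+\frac{\sqrt{TM}}{\epsilon}\sum_{i:\ \hat r_i>\epsilon\rho_0}r_i\Big).
\end{equation}
\end{thm}

\begin{proof}
Call the period during which $\rho$ has a given value a \emph{phase}. A phase involves $\mathrm{poly}(TMN\rho)$ scale computations, servers and executions of step 2(b). Choose their failure probabilities to sum to at most $\gamma/(2\rho)$. From the point of view of one server, the rest of the algorithm is a caller that sees only its answers, so Proposition~\ref{p:block} applies. Summing over $\rho=1,2,4,\dots$, nothing fails with probability at least $1-\gamma$. We assume this from now on. All accepted estimates then satisfy \eqref{e:goal}.

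The padded sizes $n$ sum to $O(N)$ over all matrices. By Proposition~\ref{p:block}(a), the blocks therefore cost $\Ot(\Gamma(\rho))$ in a phase. The counter limits step 2 to the same amount. All other work takes time $\Ot(TMN)$.

By \eqref{e:scale2}, the error bound in step 1 satisfies $\beta\le\hat r_iZ_i/(3\rho)$. So only inner products with $\hat r_i>\epsilon\rho$ reach step 2. In particular every product is eventually completed, and there is a last phase, with precision $\rho_*$ say. The total time is $\Ot(\Gamma(\rho_*))$.

In step 2, acceptance occurs at the latest when $2^p\ge3\norm X_1\norm x/(\epsilon Z_i)$. Since $\norm X_1\le\sqrt{TM}\norm X_F$, inner product $i$ adds at most $2+12\sqrt{TM}\,r_i/\epsilon$ to the counter in any one phase. If $\rho_*\le2\rho_0$, then $\Gamma(\rho_*)=O(\Gamma(\rho_0))$. Otherwise the counter overflowed in the phase with precision $\rho_*/2>\rho_0$, and so
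\[
\Gamma(\rho_*/2)<\sum_{i:\ \hat r_i>\epsilon\rho_0}\Big(2+\frac{12\sqrt{TM}\,r_i}{\epsilon}\Big).
\]
As $|\mathcal I|\le2TMN$, both cases give \eqref{e:main}.
\end{proof}

In \eqref{e:main}, the factor $\sqrt{TM}$ is paid only by the inner products whose ratio is exceptionally large.

\begin{cor}\label{c:main}
With probability at least $1-\gamma$, the running time satisfies all of the following bounds:
\begin{enumerate}
\item[(i)] $\Ot\big(TMN(1+\hat R_\infty/\epsilon)^c\big)$;
\item[(ii)] $\Ot\big(TMN(1+(TM)^{1/(2q)}\hat R_q/\epsilon)^c\big)$, for every $q\ge1$;
\item[(iii)] $\Ot\big(TMN+(TM)^{3/2}N(R_a+R_\delta)/\epsilon\big)$.
\end{enumerate}
\end{cor}

\begin{proof}
For (i) take $\rho_0=1+\hat R_\infty/\epsilon$, which makes the sum in \eqref{e:main} empty. For (ii) take $\rho_0=1+(TM)^{1/(2q)}\hat R_q/\epsilon$. The second term of \eqref{e:main} is then at most
\[
\frac{\sqrt{TM}}{\epsilon}\cdot\frac{|\mathcal I|\,\hat R_q^{\,q}}{(\epsilon\rho_0)^{q-1}}\le|\mathcal I|\,\rho_0 .
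\]
For (iii) take $\rho_0=1$.
\end{proof}

Part (iii) recovers Theorem 1 of \cite{AHKZ}, up to logarithmic factors and without $R_W$. The term $TMN$ is the cost of writing down the activations, which that algorithm also incurs. We can also improve the exponent of $TM$ using only the ratios $r_i$.

\begin{thm}\label{t:noweights}
There is a quantum training algorithm for which, with probability at least $1-\gamma$, all estimates satisfy \eqref{e:goal} and for every $\rho_0\ge1$ the running time is
\[
\Ot\Big(TMN\,(TM\rho_0^2)^{c/(c+2)}+\frac{\sqrt{TM}}{\epsilon}\sum_{i:\ r_i>\epsilon\rho_0}r_i\Big).
\]
With $c$ close enough to $1$, the time is $\Ot\big((TM)^{4/3+\kappa}N(1+R_\infty/\epsilon)^{2/3+\kappa}\big)$ for any fixed $\kappa>0$.
\end{thm}

\begin{proof}
Use the scales $\nu_j=\norm{U_j}\le\norm X_F$, the servers of Proposition~\ref{p:block}(b), and the budget $\Gamma(\rho)=TMN(TM\rho^2)^{c/(c+2)}$. Since $B\le TM$, a phase costs $\Ot(\Gamma(\rho))$. In step 1 we now have $\beta\le r_iZ_i/(3\rho)$, so the proof of Theorem~\ref{t:main} goes through with $r_i$ in place of $\hat r_i$. For the last statement take $\rho_0=1+R_\infty/\epsilon$.
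\end{proof}

\subsection{Quantum Evaluation}

In \cite{AHKZ}, a network with implicitly stored weights also pays the factor $\sqrt{TM}$ on every test input. We can treat $P$ test inputs as further samples, with step size zero and no backward pass. By Corollary~\ref{c:main}(i), training and evaluation together take time
\[
\Ot\big((TM+P)N(1+\hat R_\infty/\epsilon)^c\big),
\]
where $\hat R_\infty$ now includes the inner products of the test inputs.

\subsection{Quantum-inspired classical algorithms}

The linear dependence on $TM$ requires neither a quantum computer nor fast matrix multiplication.

\begin{thm}\label{t:classical}
There is a classical training algorithm for which, with probability at least $1-\gamma$, all estimates satisfy \eqref{e:goal} and for every $\rho_0\ge1$ the running time is
\[
\Ot\Big(TMN\rho_0^4+\frac{TM}{\epsilon^2}\sum_{i:\ \hat r_i>\epsilon\rho_0}r_i^2\Big).
\]
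In particular, the time is $\Ot(TMN(1+\hat R_\infty/\epsilon)^4)$.
\end{thm}

\begin{proof}
Use Proposition~\ref{p:block}(c) and the budget $\Gamma(\rho)=TMN\rho^4$. In step 2 of Subroutine~\ref{s:product}, use Lemma~\ref{l:ip}(c) and add $4^p$ to the counter in place of $2^p$. An inner product then adds $O(1+TMr_i^2/\epsilon^2)$ to the counter in a phase. The rest of the proof of Theorem~\ref{t:main} is unchanged.
\end{proof}

\section{Discussion}

We have shown that, for bounded norm ratios and fixed accuracy, a robust network can be trained in time $\Ot(TMN)$. Up to logarithmic factors this is the number of values that the forward and backward passes produce. Table~\ref{tb} compares the running times.

\begin{table}[h]
\begin{tabular}{l|l|l}
 & Allcock et al.\ \cite{AHKZ} & This work\\ \hline
Quantum & $(TM)^{3/2}NR/\epsilon$ & $TMN(1+\hat R_\infty/\epsilon)^{1+\kappa}$\\
 & & $(TM)^{4/3+\kappa}N(1+R_\infty/\epsilon)^{2/3+\kappa}$\\ \hline
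Classical & $(TM)^2N(R_a^{cl}+R_\delta^{cl})/\epsilon^2$ & $TMN(1+\hat R_\infty/\epsilon)^4$
\end{tabular}
\caption{Training times, with logarithmic factors omitted. Here $R_a^{cl}$ and $R_\delta^{cl}$ are averages of $r_i^2$. The exponents involving $\kappa$ use \cite{OAI}.}\label{tb}
\end{table}

\medskip\textbf{The norm ratios.}
Suppose that $\norm X_F,\norm{w^t}\le\nu$ and $\norm x\le\mu$ throughout training. The guarantee of \cite{AHKZ}, even ignoring $R_W$, is then $\Ot((TM)^{3/2}N\nu\mu/\epsilon)$, and ours is $\Ot(TMN(1+\nu\mu/\epsilon)^c)$. In general, however, $\hat R_\infty$ can be much larger than $R$, both because it is a maximum and because it includes the weight norms. Corollary~\ref{c:main}(ii) replaces the maximum by a moment, at no loss when $q$ is of order $\log(TM)$. Theorem~\ref{t:noweights} dispenses with the weight norms. We have not proved the bound $\Ot(TMN(1+R/\epsilon))$ with the average $R$ itself, and we have not measured $\hat R_q$ on real data.

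\medskip\textbf{Why the weight norms appear.}
Suppose that arbitrary blocks could be served at precision $3$ in time $\Ot(nB^{1+\alpha})$. Given $H\in\{0,1\}^{n\times n}$, take $B=n^3$. Let $V$ list each standard basis vector $n^2$ times, and let the corresponding columns of $U$ be those of $n^{-3/2}H$. This is a block, and $UV=\sqrt n\,H$. For a nonzero $x\in\{0,1\}^n$, the query $x/\norm x$ determines $Hx$ to within $1/3$, and hence exactly. We would obtain $n^3$ exact online products in amortized time $\Ot(n^{1+3\alpha})$ each. Dropping boundedness from Proposition~\ref{p:block}(a) would therefore give online multiplication by an arbitrary $0/1$ matrix in nearly linear time. This is a reduction for the block problem, and not a lower bound for training.

\medskip\textbf{Matrix multiplication.}
The algorithms that bring $c$ close to $1$ are of asymptotic interest only, whereas the case $c=2$ uses elementary linear algebra. For wide networks an older result already gives exponent exactly $1$. If $N/L\ge(1+\hat R_\infty/\epsilon)^{12}$, then Le Gall's rectangular multiplication \cite{LG} yields training time $\Ot(TMN(1+\hat R_\infty/\epsilon))$; see the end of Section~\ref{s:proof}.

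\section{Methods}

This section proves Proposition~\ref{p:block}. For matrices, $\norm\cdot$ is the spectral norm. We repeatedly use the following consequence of cutting matrices into square tiles: a product whose three dimensions are $n$, $B$ and $\Ot(k)$, in any order, with $k=O(\min\{n,B\})$, takes time $\Ot(nBk^{\omega-2})$.

\subsection{Inner product estimation}

We call a vector \emph{stored} if it is held in the $\ell_2$ binary tree of \cite{KP,AHKZ}. An entry can be written in polylogarithmic time. In the same time one can read the norm of a stored vector, sample an index in proportion to its squared entry, or prepare the corresponding quantum state, coherently in the address of the vector.

We use two results on estimating the probability $p$ with which a quantum circuit accepts. Amplitude estimation \cite{BHMT} returns $p$ to within $1/k$, with probability at least $8/\pi^2$, from $O(k)$ uses of the circuit and its inverse. For $k\ge4$ and $\sigma\in(0,1)$, the algorithm of Cornelissen and Hamoudi \cite[Theorem 2.4]{CH} returns $\tilde p$ with
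\[
|\mathbb E\tilde p-p|\le\sigma,\qquad \operatorname{Var}\tilde p\le 91p/k^2+\sigma,
\]
from an expected $O(k\log\log k\,\log(k/\sigma))$ uses.

\begin{lem}\label{l:ip}
Let $v_1,\dots,v_B$ have norm at most $1$. Suppose that these vectors, $x$, and $(\sgn(\alpha_i)\sqrt{|\alpha_i|})_i$ are stored. Put $z=\sum_i\alpha_i\ip{v_i}{x}$ and $\Lambda=\norm\alpha_1\norm x$, and let $\beta>0$. One can compute:
\begin{enumerate}
\item[(a)] an estimate within $\beta$ of $z$, with high probability, in quantum time $\Ot(1+\Lambda/\beta)$;
\item[(b)] an estimate of $z$ with variance at most $\beta^2$ and bias at most $\sigma\beta$, in expected quantum time $\Ot((1+\Lambda/\beta)\log(2/\sigma))$, for any $\sigma\in(0,1]$;
\item[(c)] an estimate within $\beta$ of $z$, with high probability, in classical time $\Ot(1+\Lambda^2/\beta^2)$.
\end{enumerate}
\end{lem}

\begin{proof}
Assume $\Lambda>0$. Let $v_i'=(v_i,\sqrt{1-\norm{v_i}^2})$ and $x'=(x/\norm x,0)$. As in the standard Hadamard test for a linear combination, prepare
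\[
\sum_i\sqrt{\frac{|\alpha_i|}{2\norm\alpha_1}}\ |i\rangle\Big(\sgn(\alpha_i)|0\rangle|v_i'\rangle+|1\rangle|x'\rangle\Big)
\]
and apply a Hadamard gate to the middle qubit. It reads $0$ with probability $(1+z/\Lambda)/2$. Amplitude estimation and a median give (a), and the estimator of \cite{CH} gives (b).

For (c), following \cite{Tang}, sample $i$ in proportion to $|\alpha_i|$ and $k$ in proportion to $x_k^2$. The variable $\sgn(\alpha_i)\norm\alpha_1\norm x^2(v_i)_k/x_k$ has mean $z$ and second moment at most $\Lambda^2$. Take a median of means.
\end{proof}

In particular, the inner product of two stored vectors $v,x$ can be estimated to within $\beta$ in quantum time $\Ot(1+\norm v\norm x/\beta)$.

\subsection{Sketches that do not affect the answers}\label{s:sketch}

For $0<\sigma,\zeta<1/2$, Kane and Nelson \cite{KN} construct a random matrix $S$ with $O(\sigma^{-2}\log(1/\zeta))$ rows and $O(\sigma^{-1}\log(1/\zeta))$ nonzero entries per column. For each fixed $w$ it satisfies $|\norm{Sw}^2-\norm w^2|\le\sigma\norm w^2$ with probability at least $1-\zeta$. It can be sampled in time nearly linear in its number of nonzero entries.

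To compute the scales \eqref{e:scale}, draw such a matrix $S_0$ with $\sigma=1/4$, form $U(VS_0^\top)$ in time $\Ot(nB)$, and set $\nu_j=\max\{\norm{U_j},\frac32\norm{S_0A_j}\}$. The matrix $S_0$ is not used again.

Now fix an accuracy $\xi\in(0,1)$ and draw $S$ with $\sigma=\xi/5$. It has $\Ot(\xi^{-2})$ rows, and multiplying a vector in $\R^n$ by it takes $\Ot(n/\xi)$ arithmetic operations. Let $w,x$ be fixed, with $\norm w\le2$ and $\norm x=1$. Applying the guarantee to $w$, $x$ and $w\pm x$ shows that, with high probability,
\[
|\ip{Sw}{Sx}-\ip wx|\le\xi/2,\qquad \norm{Sw}\norm{Sx}\le3 .
\]
If $Sw$ and $Sx$ are stored, Lemma~\ref{l:ip}(a) therefore estimates $\ip wx$ to within $\xi$ in time $\Ot(1/\xi)$. We call this a \emph{sketch estimate} and mark it with a hat. A \emph{direct estimate}, marked with a tilde, uses fresh randomness and does not involve $S$. An estimate of either kind is \emph{accurate} if its error is at most $\xi$.

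The guarantee for $S$ concerns fixed vectors. To use it on adaptive queries we compare our procedure with a \emph{reference procedure} that never uses $S$ and computes every direct estimate. The \emph{state} of either procedure consists of its stored data other than sketches.

\begin{lem}\label{l:couple}
Suppose that each direct estimate is accurate with high probability given the past, and that the two procedures have the following properties as long as all estimates are accurate.
\begin{enumerate}
\item[(i)] Sketch estimates are requested only for $O(n)$ pairs $(w,x)$ per query $x$, where $w$ is determined by the state and $\norm w\le2$.
\item[(ii)] Given the same state, query, random choices and direct estimates, the procedures produce the same answer and the same new state.
\end{enumerate}
Then, against any adaptive caller making at most $B$ queries, they can be coupled so that with high probability all estimates are accurate and the two runs have the same queries, states and answers.
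\end{lem}

\begin{proof}
Each call to Lemma~\ref{l:ip} starts from fresh qubits and returns a classical value. Its outcome can thus be written as a function of its classical input and an independent random seed. Assign seeds in advance to all potential calls, to all other random choices and to the caller, and use the same seeds in both runs.

The reference run is independent of $S$ and of the seeds of the sketch estimates. With high probability all its direct estimates are accurate. Condition on such a run. It fixes $O(nB)$ pairs $(w,x)$, and by a union bound their sketch estimates are all accurate with high probability. On this event, (ii) and induction on the queries show that the actual run follows the reference run.
\end{proof}

\subsection{Decomposing a block}

Projecting away a sample of rows reduces the spectral norm of a matrix. Results of this kind are well known \cite{RV}, and we prove the form we need.

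\begin{lem}\label{l:sample}
Let $G\in\R^{p\times n}$ have rows of norm at most $1$. Let $\Pi$ project onto the span of $k$ independent uniformly sampled rows. With probability at least $1-\zeta$,
\[
\norm{G(I-\Pi)}^2\le p\ell/k,\qquad\text{where }\ell=16\ln(n/\zeta).
\]
\end{lem}

\begin{proof}
If $k<\ell$ this follows from $\norm G^2\le p$. Otherwise let $\lambda=p\ell/k$ and $H=(G^\top G+\lambda I)^{-1/2}$. For the sampled rows $g_1,\dots,g_k$, viewed as column vectors, put
\[
Y_s=\tfrac1kH(p\,g_sg_s^\top+\lambda I)H .
\]
These are independent and positive semidefinite, with $\mathbb E\sum_sY_s=I$ and $\norm{Y_s}\le1/\ell+1/k\le2/\ell$. The matrix Chernoff bound \cite[Theorem 1.1]{Tropp} says that such a sum of $n\times n$ matrices, with summands of norm at most $\varrho$, has an eigenvalue below $1/2$ with probability at most $ne^{-1/(8\varrho)}$. Here this is at most $\zeta$. Outside that event,
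\[
\frac pk\sum_sg_sg_s^\top+\lambda I\succeq\frac12(G^\top G+\lambda I).
\]
On a unit vector $w$ orthogonal to all $g_s$, this gives $\norm{Gw}^2\le\lambda$.
\end{proof}

\begin{lem}\label{l:decomp}
Let $A=UV$ be a bounded block, let $K\ge1$ be an integer, and put $k_0=\min\{K,n,B\}$. In time $\Ot(nBK^{\omega-2})$ one can compute a decomposition
\[
A=\sum_kC^{(k)}Q^{(k)}+D,
\]
where $k$ ranges over powers of two up to $4k_0$, $C^{(k)}\in\R^{n\times k}$ and $Q^{(k)}\in\R^{k\times n}$. The rows of $C^{(k)}$ and $D$ have norm at most $1$, and $\norm{Q^{(k)}}\le1$. With high probability:
\begin{enumerate}
\item[(i)] $\norm{C^{(k)}Q^{(k)}}^2=\Ot(n/k)$ for every $k$.
\item[(ii)] If $K\ge\min\{n,B\}$, then $D=0$. Otherwise $\norm D^2=\Ot(n/K)$, and $D$ is represented as $UV-CQ$, where $C\in\R^{n\times K}$ and $Q\in\R^{K\times n}$ have rows of norm at most $1$.
\end{enumerate}
\end{lem}

\begin{proof}
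Sample $k_0$ rows of $U$ independently and uniformly, and multiply by $V$ to obtain the corresponding rows of $A$. If $K\ge\min\{n,B\}$, append $k_0$ further vectors whose span contains the row space of $A$: the standard basis if $n\le B$, and the rows of $V$ otherwise.

Apply Gram--Schmidt orthonormalization to this list, in order, leaving a zero row whenever a vector depends on its predecessors. Call the result $Q$. This can be done in time $\Ot(nk_0^{\omega-1})$ by the usual recursion: orthonormalize the first half, subtract from the second half its projection onto the first, and orthonormalize what remains. Compute $C=U(VQ^\top)=AQ^\top$, and define $D=A-CQ=A(I-Q^\top Q)$ without forming it. All these products fit in the stated time.

Let $Q^{(k)}$ consist of the rows of $Q$ with index in $(k/2,k]$, and let $C^{(k)}$ consist of the corresponding columns of $C$, both padded with zeros. The nonzero rows of $Q$ are orthonormal, which gives the bounds on row norms and on $\norm{Q^{(k)}}$.

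For $k\ge2$, the matrix $C^{(k)}Q^{(k)}$ is $A$ times the projection onto a subspace orthogonal to the first $\min\{k/2,k_0\}\ge k/4$ sampled rows. Lemma~\ref{l:sample} gives (i). For $k=1$ use $\norm A^2\le n$. If vectors were appended then $D=0$, and otherwise Lemma~\ref{l:sample} bounds $\norm D$.
\end{proof}

\subsection{Serving the low rank pieces}

Coordinates of a piece of higher rank cost more to estimate. Such a piece has smaller spectral norm, however, so fewer of its coordinates are large enough to need estimating.

\begin{lem}\label{l:low}
Let $F=CQ$, where $C\in\R^{n\times k}$ has rows of norm at most $1$, $\norm Q\le1$, $k\le4n$ and $\norm F^2=\Ot(n/k)$. After preprocessing in time $\Ot(nk/\xi+nk^{\omega-1})$, one can with high probability answer $B$ adaptive unit queries, with error at most $5\xi$ in each coordinate, in quantum time $\Ot(n/\xi)$ per query.
\end{lem}

\begin{proof}
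Store the rows of $C$ and $Q$. For a query $x$, write $z_j=(Fx)_j$.

\emph{Direct estimates.} Let $\beta=\xi/20$. By Lemma~\ref{l:ip}(b), compute a vector $y$ whose entries are independent estimates of those of $Qx$, each with variance at most $\beta^2$ and bias at most $\beta/\sqrt k$. The expected time is $\Ot(k/\xi)$, and
\[
\mathbb E\norm{y-Qx}^2\le2k\beta^2,\qquad \mathbb E\ip{C_j}{y-Qx}^2\le2\beta^2\quad\text{for every }j.
\]
Stop and set $y=0$ if the computation takes more than $20$ times the bound on its expected time. Also set $y=0$ if $\norm y>1+\xi\sqrt k$. For each $j$, Markov's inequality shows that $|\ip{C_j}{y}-z_j|\le\xi/2$ except with probability at most $\frac1{20}+\frac1{200}+\frac1{50}<\frac1{10}$.

Compute and store logarithmically many independent copies of $y$, in time $\Ot(n/\xi)$. These are shared by all rows. To obtain $\tilde z_j$, estimate $\ip{C_j}{y}$ to within $\xi/2$ for each copy by Lemma~\ref{l:ip}(a), and take the median. The result is accurate with high probability, and costs
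\[
\Ot\big((1+\xi\sqrt k)/\xi\big)=\Ot(1/\xi+\sqrt k)
\]
per row. If $k\le\xi^{-2}$, return $\tilde z_j$ for every $j$, and we are done.

\emph{Skipping small coordinates.} Suppose $k>\xi^{-2}$. Draw a sketch $S$, which has $\Ot(k)$ rows, and compute and store the rows of $FS^\top=C(QS^\top)$. This fits in the preprocessing time. The reference procedure returns $\tilde z_j$ if $|\tilde z_j|>4\xi$ and returns $0$ otherwise, so its error is at most $5\xi$.

The actual procedure first computes $Sx$ and all sketch estimates $\hat z_j$, in time $\Ot(n/\xi)$. If $|\hat z_j|\le2\xi$ it returns $0$, and otherwise it follows the reference procedure. With accurate estimates, $|\hat z_j|\le2\xi$ implies $|\tilde z_j|\le4\xi$. The answers therefore agree, and Lemma~\ref{l:couple} applies.

A row that is not skipped has $|z_j|>\xi$. There are at most $\norm F^2/\xi^2=\Ot(n/(k\xi^2))$ such rows, and each costs $\Ot(\sqrt k)$. Their total cost is $\Ot(n/(\xi^2\sqrt k))=\Ot(n/\xi)$.
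\end{proof}

\subsection{Learning the remainder}

We now treat the matrix $D$ of Lemma~\ref{l:decomp}(ii). For each row $j$ we keep a surrogate $h_j$, initially $0$. It is represented by a list of signed pointers to stored past queries, so it is never written out. We draw a sketch $S$ and store the vectors $SD_j$ and $Sh_j$. Direct estimates of $\ip{D_j}{x}$ and $\ip{h_j}{x}$ come from Lemma~\ref{l:ip}(a), applied to the representation $UV-CQ$ and to the list respectively. Put
\[
g=\lceil\log_2(1+nB/\zeta)\rceil,\qquad\Theta=8g\xi .
\]

\begin{sub}[\textbf{Query to the remainder}]\label{s:learn}
\textbf{Input}: a unit vector $x$. Store $x$ and $Sx$. For each row $j$, write $z=\ip{D_j}{x}$ and $u=\ip{h_j}{x}$, and find the answer for that row as follows.
\begin{enumerate}
\item Draw $J\in\{1,\dots,g\}$ with $\Pr[J=p]=2^{p-1}/(2^g-1)$. Set $\theta=8\xi J$.
\item Compute the sketch estimates $\hat z$ and $\hat u$.
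\item If $|\hat z-\hat u|>\theta-4\xi$, perform a \emph{check}: compute the direct estimates $\tilde z$ and $\tilde u$. If the check finds $|\tilde z-\tilde u|>\theta$, declare a \emph{mistake}: add $\xi\sgn(\tilde z-\tilde u)\,x$ to $h_j$, update $Sh_j$, and return $\tilde z$.
\item If $|\hat u|\le\Theta-2\xi$, return $0$.
\item Compute $\tilde u$ if this has not been done. Return $\tilde u$ if $|\tilde u|>\Theta$, and $0$ otherwise.
\end{enumerate}
\end{sub}

\begin{lem}\label{l:learn}
Let $D$ have rows of norm at most $1$. For $B$ adaptive queries, the following hold with high probability.
\begin{enumerate}
\item[(i)] Every answer has error at most $17g\xi$.
\item[(ii)] Each row makes at most $\xi^{-2}$ mistakes.
\item[(iii)] Each row is checked $O(\xi^{-2}+\log(n/\zeta))$ times in total.
\item[(iv)] In each query, at most $\norm D^2/\xi^2$ unchecked rows reach step 5.
\end{enumerate}
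\end{lem}

\begin{proof}
The reference procedure omits steps 2 and 4 and always performs the check. Assume its direct estimates are accurate. At a mistake its error is at most $\xi$. Otherwise $|z-\tilde u|\le\theta+\xi$, and its answer is within $\Theta$ of $\tilde u$. Since $\theta\le\Theta$, its error is at most $2\Theta+\xi\le17g\xi$.

At a mistake $|\tilde z-\tilde u|>8\xi$. Hence $|z-u|>6\xi$, and $z-u$ has the sign of $\tilde z-\tilde u$. The update decreases $\norm{D_j-h_j}^2$ by
\[
2\xi|z-u|-\xi^2>11\xi^2 .
\]
This squared distance is initially at most $1$. So there are at most $\xi^{-2}$ mistakes, and $\norm{h_j}\le2$ throughout.

Next compare the two procedures when all estimates are accurate. If the check is skipped, then $|\tilde z-\tilde u|\le|\hat z-\hat u|+4\xi\le\theta$, and the reference procedure declares no mistake. If step 4 returns $0$, then $|\tilde u|\le\Theta$, and the reference procedure also returns $0$. By Lemma~\ref{l:couple}, with high probability all estimates are accurate and the runs agree. This proves (i) and (ii).

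An unchecked row that reaches step 5 satisfies
\[
|z|\ge|\hat u|-|\hat z-\hat u|-\xi>(\Theta-2\xi)-(\theta-4\xi)-\xi\ge\xi .
\]
Since $\norm{Dx}\le\norm D$, this proves (iv).

For (iii), fix a row and consider the reference run. For each query put $\phi=(|z-u|-2\xi)/(8\xi)$, which is determined before $J$ is drawn. With accurate estimates, a check in the actual run requires $\theta<|z-u|+6\xi$, that is, $J<\phi+1$. On the other hand, $J<\phi$ implies $\theta<|z-u|-2\xi$ and forces a mistake. With probability at least $1-\zeta$, none of the $nB$ draws gives $J=1$. In that case queries with $\phi\le1$ cause no checks.

Among the queries with $\phi>1$, let $k_1$ count those with $J<\phi$, and let $k_2$ count those with $\phi\le J<\phi+1$. For every integer $p\ge1$ we have $\Pr[J=p+1]\le2\Pr[J\le p]$, since $2^p\le2(2^p-1)$. Take $p=\lceil\phi\rceil-1$. Given the past, a query is then at most twice as likely to increase $k_2$ as to increase $k_1$. It follows that $(1/2)^{k_1}(5/4)^{k_2}$ is a nonnegative supermartingale starting at $1$. By Markov's inequality, its final value is at most $n/\zeta$ except with probability $\zeta/n$, and then $k_2=O(k_1+\log(n/\zeta))$.

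By (ii), $k_1\le\xi^{-2}$, and the number of checks is at most $k_1+k_2$. A union bound over the rows proves (iii).
\end{proof}

\subsection{Proof of Proposition~\ref{p:block}}\label{s:proof}

\textbf{Part (a).} Set
\[
\xi^{-1}=\rho\,\big(5\log_2(8n)+17g\big)=\Ot(\rho),\qquad K=\big\lceil\xi^{-6/(2\omega-3)}\big\rceil\ge\xi^{-2}.
\]
Decompose the block by Lemma~\ref{l:decomp}. Serve the at most $\log_2(8n)$ low rank pieces by Lemma~\ref{l:low}, serve the remainder by Subroutine~\ref{s:learn}, and add the answers. Each piece has its own sketch, drawn after the decomposition, and regards the other pieces as part of its caller. With high probability the total error is at most $1/\rho$.

Every low rank piece has $k\le4\min\{K,n,B\}$. The decomposition and these pieces therefore cost $\Ot(nB(\xi^{-1}+K^{\omega-2}))$ in total. If $K\ge\min\{n,B\}$, then $D=0$ and Subroutine~\ref{s:learn} is not run. Otherwise $n,B>K\ge\xi^{-2}$, and its costs are as follows.

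\begin{itemize}
\item The sketch has $\Ot(K)$ rows. Computing and storing $DS^\top=U(VS^\top)-C(QS^\top)$ takes time $\Ot(nB(\xi^{-1}+K^{\omega-2}))$.
\item Storing $x$ and $Sx$, and steps 1, 2 and 4, take time $\Ot(n/\xi)$ per query.
\item By Lemma~\ref{l:learn}(ii), the coefficients of $h_j$ have $\ell_1$ norm at most $1/\xi$, so $\tilde u$ costs $\Ot(\xi^{-2})$. By Lemma~\ref{l:learn}(iv) and $\norm D^2=\Ot(n/K)$, step 5 for unchecked rows costs $\Ot(n\xi^{-4}/K)$ per query.
\item The coefficients of $D_j$ have $\ell_1$ norm at most $\sqrt B+\sqrt K\le2\sqrt B$, so $\tilde z$ costs $\Ot(\sqrt B/\xi)$. This also covers the time $\Ot(\xi^{-2})$ for computing $\tilde u$ and updating $Sh_j$. By Lemma~\ref{l:learn}(iii), all checks together cost $\Ot(n\sqrt B\,\xi^{-3})$.
\end{itemize}

In either case the total time is
\begin{equation}\label{e:total}
\Ot\Big(nB\Big(\xi^{-1}+K^{\omega-2}+\frac{\xi^{-4}}{K}+\frac{\xi^{-3}}{\sqrt K}\Big)\Big).
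\end{equation}
The third term is at most the fourth, because $K\ge\xi^{-2}$. By \eqref{e:c} and the choice of $K$, the second and fourth terms are $O(\xi^{-c})$. Since $c\ge1$, the total is $\Ot(nB\rho^c)$.

\medskip\textbf{Part (b).} Let $k=\lceil(B\rho^2)^{c/(c+2)}\rceil$. If $k\ge B$, compute each $U(Vx)$ exactly. If $k\ge n$, form $A$ and compute each $Ax$ exactly. Both take total time $O(nBk)$.

Otherwise sample $k$ rows of $V$ and orthonormalize them to obtain $Q$. Put $V'=V(I-Q^\top Q)$. By Lemma~\ref{l:sample}, with high probability $\norm{V'}\le\lambda$ for a known $\lambda=\Ot(\sqrt{B/k})$ with $\lambda\ge1$. Write
\[
A=(UVQ^\top)\,Q+\lambda\,(U/\lambda)V'.
\]
The matrices $Q$, $V'$ and $UVQ^\top$ can be computed in time $O(nBk)$. The first term is applied exactly in time $O(nk)$ per query. The matrix $(U/\lambda)V'$ is a bounded block, which we serve at precision $\lambda\rho$ by part (a). The total time is
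\[
\Ot\big(nB\,(k+(B\rho^2/k)^{c/2})\big)=\Ot(nBk).
\]

\medskip\textbf{Part (c).} Omit the decomposition. Run Subroutine~\ref{s:learn} with $D=UV$ and $\xi^{-1}=17g\rho$, using Lemma~\ref{l:ip}(c) for all estimates. Lemmas~\ref{l:couple} and \ref{l:learn} apply unchanged. Schoolbook multiplication gives $U(VS^\top)$ in time $\Ot(nB\xi^{-2})$. For each row and query, the sketch estimates, $\tilde u$ and any update cost $\Ot(\xi^{-4})$. An estimate $\tilde z$ costs $\Ot(B\xi^{-2})$ and is needed $\Ot(\xi^{-2})$ times per row. The total is $\Ot(nB\rho^4)$. \qed

\medskip\textbf{Wide networks.} Le Gall \cite[Table 1]{LG} shows that a product with dimensions $k$, $k$ and $k^3$, in any order, takes $O(k^{4.21})$ operations. In part (a), take $K=\lceil\xi^{-4}\rceil$ and pad the block with zeros so that $n\ge K^3$, which adds $\Ot(\rho^{12})$ to $n$. Every dense product in that proof has one dimension $n$ and another dimension $\Ot(K)$. Cutting it into rectangular tiles replaces $K^{\omega-2}$ in \eqref{e:total} by $K^{0.21}$, so all four terms are $O(1/\xi)$. The proof of Theorem~\ref{t:main} then applies with the budget $\Gamma(\rho)=TM(N+L\rho^{12})\rho$. Taking $\rho_0=1+\hat R_\infty/\epsilon$ gives the bound stated in the Discussion.

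\begin{thebibliography}{99}

\bibitem{AHKZ} J. Allcock, C.-Y. Hsieh, I. Kerenidis and S. Zhang. Quantum algorithms for feedforward neural networks. \emph{ACM Trans. Quantum Comput.} 1(1), 2020. arXiv:1812.03089.

\bibitem{HW} M. Hardt and D. P. Woodruff. How robust are linear sketches to adaptive inputs? STOC 2013. arXiv:1211.1056.

\bibitem{HKMMS} A. Hassidim, H. Kaplan, Y. Mansour, Y. Matias and U. Stemmer. Adversarially robust streaming algorithms via differential privacy. NeurIPS 2020.

\bibitem{CSWZZZ} Y. Cherapanamjeri, S. Silwal, D. P. Woodruff, F. Zhang, Q. Zhang and S. Zhou. Robust algorithms on adaptive inputs from bounded adversaries. arXiv:2304.07413.

\bibitem{HR} M. Hardt and G. N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.

\bibitem{GRU} A. Gupta, A. Roth and J. Ullman. Iterative constructions and private data release. TCC 2012.

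\bibitem{FMPSWX} M. Fahrbach, G. L. Miller, R. Peng, S. Sawlani, J. Wang and S. C. Xu. Graph sketching against adaptive adversaries applied to the minimum degree algorithm. FOCS 2018. arXiv:1804.04239.

\bibitem{GLP} Y. Gao, Y. P. Liu and R. Peng. Fully dynamic electrical flows: sparse maxflow faster than Goldberg--Rao. FOCS 2021. arXiv:2101.07233.

\bibitem{BGJLLPS} J. van den Brand, Y. Gao, A. Jambulapati, Y. T. Lee, Y. P. Liu, R. Peng and A. Sidford. Faster maxflow via improved dynamic spectral vertex sparsifiers. STOC 2022. arXiv:2112.00722.

\bibitem{BS} J. L. Bentley and J. B. Saxe. Decomposable searching problems I: static-to-dynamic transformation. \emph{J. Algorithms} 1(4), 1980.

\bibitem{KLP} I. Kerenidis, J. Landman and A. Prakash. Quantum algorithms for deep convolutional neural networks. ICLR 2020. arXiv:1911.01117.

\bibitem{MRCR} L. Mouton, F. Reiter, Y. Chen and P. Rebentrost. Deep learning-based quantum algorithms for solving nonlinear partial differential equations. arXiv:2305.02019.

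\bibitem{ZNL} A. Zlokapa, H. Neven and S. Lloyd. A quantum algorithm for training wide and deep classical neural networks. arXiv:2107.09200.

\bibitem{RHGPR} A. G. Rattew, P.-W. Huang, N. Guo, L. Pira and P. Rebentrost. Accelerating inference for multilayer neural networks with quantum computers. arXiv:2510.07195.

\bibitem{SZZ} Z. Song, L. Zhang and R. Zhang. Training multi-layer over-parametrized neural network in subquadratic time. ITCS 2024. Revised version, arXiv:2112.07628.

\bibitem{ALSZZ} J. Alman, J. Liang, Z. Song, R. Zhang and D. Zhuo. Bypass exponential time preprocessing: fast neural network training via weight-data correlation preprocessing. arXiv:2211.14227.

\bibitem{ADVXXZ} J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu and R. Zhou. More asymmetry yields faster matrix multiplication. SODA 2025.

\bibitem{OAI} OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, October 2026, github.com/openai/math.

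\bibitem{LG} F. Le Gall. Faster algorithms for rectangular matrix multiplication. FOCS 2012. arXiv:1204.1111.

\bibitem{KP} I. Kerenidis and A. Prakash. Quantum recommendation systems. ITCS 2017.

\bibitem{BHMT} G. Brassard, P. H{\o}yer, M. Mosca and A. Tapp. Quantum amplitude amplification and estimation. \emph{Contemp. Math.} 305, 2002.

\bibitem{CH} A. Cornelissen and Y. Hamoudi. A sublinear-time quantum algorithm for approximating partition functions. SODA 2023. arXiv:2207.08643.

\bibitem{Tang} E. Tang. A quantum-inspired classical algorithm for recommendation systems. STOC 2019.

\bibitem{KN} D. M. Kane and J. Nelson. Sparser Johnson--Lindenstrauss transforms. \emph{J. ACM} 61(1), 2014. arXiv:1012.1577.

\bibitem{RV} M. Rudelson and R. Vershynin. Sampling from large matrices: an approach through geometric functional analysis. \emph{J. ACM} 54(4), 2007.

\bibitem{Tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.

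\end{thebibliography}

\end{document}
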